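\documentclass[runningheads,envcountsame]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\planar}{\textsc{Planar}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\widehat{W}}

\begin{document}

\title{EJR+ from Few Queries in Large Electorates with Rectangular Preferences: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{EJR+ from Few Queries: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Consider an election with $m$ candidates in $[0,1]^d$ and $k$ seats, in which each voter approves an axis-aligned rectangle. Springham, Elkind, de Keijzer and Polukarov showed that if sufficiently many voters are drawn independently from a common distribution, then an EJR+ committee can be found with $\Oh(d\log dk)$ \planar\ queries per voter in expectation. We give a short, self-contained proof of a stronger statement. For \emph{every} profile of $n\geq 2k(k+1)\log_2 m$ rectangles, a deterministic algorithm finds an EJR+ committee and asks \emph{each} voter $\Oh(d\log dk)$ queries. The proof consists of a weight-doubling argument and the usual analysis of a greedy rule, and uses no probability. A brief further argument recovers their guarantees for known distributions and for distributions with a known density bound, where the required electorate depends on $m$ only through $\log\log m$.
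\end{abstract}

\section{Introduction}
Proportionality axioms such as EJR+~\cite{BP} refer to complete approval ballots. On a deliberation platform or in a large participatory budget, few voters have the time to fill in such a ballot. Springham, Elkind, de Keijzer and Polukarov~\cite{SEKP} showed that spatial structure makes this unnecessary. In their model a candidate is a point in a space of $d$ issues, a voter tolerates an interval on each issue, and a \planar\ query compares one end of one interval with the position of a candidate. Their main result is that, for a large enough i.i.d.\ electorate, $\Oh(d\log dk)$ queries per voter suffice in expectation to find an EJR+ committee of size $k$. This bound is free of the number $m$ of candidates.

For an unknown distribution, their proof learns a tentative committee from fresh samples of voters, estimates the marginal distributions from further samples, verifies the committee on a quantile grid, and then adds up the costs and failure probabilities of the three stages. It is natural to ask: \emph{does the result need any of this statistical machinery?}

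\subsubsection{Our results and techniques.}
It does not. We interview the voters one after another, and after each interview we double the weight of every candidate whose status the answers left open. Each interview is a truncated binary search with respect to the current weights. No candidate can then be left open by many voters, and a greedy rule run on the confirmed approvals provides EJR+.
\begin{itemize}
\item \textbf{Arbitrary profiles (Section~\ref{sec:framework}).} For any $n\geq 2k(k+1)\log m$ voters with rectangular preferences, we find an EJR+ committee deterministically, with at most $2d\lceil\log(32dk(k+1))\rceil$ queries to each voter. This implies the main result of~\cite{SEKP}, including both of its versions for unknown distributions. Those need an electorate of order at least $k^5\log^2m$ to bound the average load, and at least $m\log m$ to bound every voter's load with high probability.
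\item \textbf{Known and smooth distributions (Sections~\ref{sec:brackets} and~\ref{sec:together}).} Suppose that the voters are i.i.d., and that we are given either their distribution or a bound $K$ on its density. The same algorithm, with weights placed on the corners of groups of candidates, then needs only $\Oh(k^2(d\log (Kdk)+\log\log m))$ voters, with $K=1$ in the first case. It always provides EJR+, and each voter answers $\Oh(d\log dk)$ queries in expectation and with high probability. This covers the other two settings of~\cite{SEKP}.
\end{itemize}
Our algorithm differs from theirs, and we do not pass through their conditional theorem on verifying a tentative committee~\cite[Theorem~17]{SEKP}. For completeness, Appendix~\ref{app} derives the same guarantee from the hypotheses of that theorem.

\subsubsection{Related work.}
The closest work is~\cite{SEKP}, which extends a one-dimensional study by the same authors~\cite{SEKP1}. We take from it the model, the fallback to full elicitation, and the idea of grouping candidates to shorten a union bound. Queries for unrestricted approval ballots were studied in~\cite{HKPTW,BP}.

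Both tools in our proof are known. The Greedy Justified Candidate Rule (GJCR) and its payment analysis come from Brill and Peters~\cite{BP}, and we use the Droop-quota version analysed by Casey and Elkind~\cite[Theorem~2]{CE}. The gap between the Droop and Hare quotas is used to absorb sampling error in~\cite{SEKP} and by Kehne~\cite{Kehne}; here it absorbs missing answers. Weight doubling is the iterative reweighting of Welzl~\cite{Welzl} and Clarkson~\cite{Clarkson}, a form of the multiplicative weights method~\cite{AHK}. Okoroafor, Gupta, Kleinberg and Goh~\cite[Theorem~4.1]{OGKG} used that method to estimate the empirical CDF of an adversarial sequence of numbers, by querying each number at weighted quantiles. Lemma~\ref{lem:elicit} is a variant of their argument, with bisection in place of simultaneous queries and with one weight function shared by all coordinates. Our contribution is to observe that these two tools together give the theorem of~\cite{SEKP}. We prove both in full.

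\subsubsection{Outline.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:framework} contains the whole proof for arbitrary profiles. Section~\ref{sec:brackets} treats known and smooth distributions, Section~\ref{sec:together} compares the resulting bounds with those of~\cite{SEKP}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}
Let $[t]=\{1,\dots,t\}$. Logarithms are binary, and inside $\Oh(\cdot)$ and $\Omega(\cdot)$ they are understood to be at least $1$. Vectors are compared coordinatewise. We use the inequality $1+y\leq 2^{2y}$ for $y\geq0$.

An election has voters $V=[n]$, a set $C$ of $m\geq2$ candidates, a committee size $k\in[m]$, and an approval set $A(v)\subseteq C$ for each voter.

\begin{definition}[EJR+ \cite{BP}]
For $W\subseteq C$, let $N_{c,\ell}=\{v: c\in A(v),\ |A(v)\cap W|<\ell\}$. The committee $W$ provides \emph{EJR+} if $|W|\leq k$ and $|N_{c,\ell}|<n\ell/k$ for all $c\in C\setminus W$ and $\ell\in[k]$.
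\end{definition}
The sets $N_{c,\ell}$ only shrink as $W$ grows, so unused seats can be filled arbitrarily. Throughout, $d$ is the number of issues, and
\[
\sigma=\frac1k-\frac1{k+1}=\frac1{k(k+1)},\qquad r=\Bigl\lceil\log\frac{32d}{\sigma}\Bigr\rceil=\Oh(\log dk).
\]

\section{The Model and the Reweighting Framework}
\label{sec:framework}
\begin{definition}[Rectangular preferences \cite{SEKP}]
The candidates are known points of $[0,1]^d$. Voter $v$ has a hidden rectangle $\prod_{i\in[d]}[a_v^i,b_v^i]\subseteq[0,1]^d$ and approves the candidates in it. A \planar\ query names a voter $v$, a candidate $c$ and an issue $i$, and asks either whether $b_v^i<c_i$ or whether $a_v^i>c_i$. In the \emph{Axis-aligned Random Rectangle Voter (ARRV) model}, the rectangles are drawn independently from a distribution $\D$.
\end{definition}
To treat the $2d$ \emph{sides} of a rectangle alike, we identify $c$ with $(c_1,\dots,c_d,-c_1,\dots,-c_d)\in\mathbb{R}^{2d}$ and put $t_v=(b_v^1,\dots,b_v^d,-a_v^1,\dots,-a_v^d)$. Then $c\in A(v)$ if and only if $c\leq t_v$, and a query asks whether $c_j\leq t_{v,j}$ for one side $j\in[2d]$. Call $x\in\mathbb{R}^{2d}$ \emph{queryable} if each $x_j$ is the $j$-th coordinate of some candidate.

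Let $L_{v,j}$ be the largest value to which $v$ has answered yes on side $j$, and $U_{v,j}$ the smallest to which she has answered no; initially these are $-\infty$ and $+\infty$. Thus $L_{v,j}\leq t_{v,j}<U_{v,j}$. For voter $v$, a point $x\in\mathbb{R}^{2d}$ is \emph{confirmed} if $x\leq L_v$, \emph{refuted} if $x_j\geq U_{v,j}$ for some $j$, and \emph{open} otherwise. She approves every confirmed candidate and no refuted one. We write $u(x)$ for the number of voters for whom $x$ is open.

Our aim is to achieve $u(c)<\sigma n$ for every candidate $c$. The first subroutine below makes $u$ small, and the second turns this bound into a committee.

\subsubsection{The \texttt{elicit} function.}
Let $X$ be a finite nonempty set of queryable points; in this section the case of interest is $X=C$. The function $\texttt{elicit}(X)$ gives each point of $X$ weight $1$, and then does the following for $v=1,\dots,n$.
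\begin{enumerate}
\item[(a)] For each side $j$, repeat $r$ times: if $S_j=\{x\in X: L_{v,j}<x_j<U_{v,j}\}$ is nonempty, ask whether $\mu\leq t_{v,j}$, where $\mu$ is a weighted median of the $j$-th coordinates of $S_j$.
\item[(b)] Double the weight of every point of $X$ that is open for $v$.
\end{enumerate}
Here a weighted median is a value $\mu\in\{x_j:x\in S_j\}$ such that $\{x\in S_j:x_j<\mu\}$ and $\{x\in S_j:x_j>\mu\}$ each carry at most half the weight of $S_j$.

\begin{lemma}[Reweighting]
\label{lem:elicit}
The function $\texttt{elicit}(X)$ asks each voter at most $2dr$ queries, and ends with $u(x)\leq\log|X|+\sigma n/8$ for every $x\in X$.
\end{lemma}
\begin{proof}
Either answer to a query on side $j$ removes at least half the weight of $S_j$. A point that is open for $v$ lies in some $S_j$. So after step (a), the open points carry at most a fraction $2d\cdot2^{-r}\leq\sigma/16$ of the total weight, and step (b) multiplies the total by at most $1+\sigma/16\leq2^{\sigma/8}$. The final weight of $x$ is $2^{u(x)}$, and it cannot exceed the final total. Hence $2^{u(x)}\leq|X|\,2^{\sigma n/8}$.\qed
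\end{proof}

\subsubsection{The \texttt{select} function.}
Let $B(v)\subseteq A(v)$ be the set of candidates confirmed for $v$. The function \texttt{select} runs GJCR with the Droop quota on these ballots. It starts from $W=\varnothing$. For $\ell=k,k-1,\dots,1$, as long as there is a $c\in C\setminus W$ for which
\[
N'_{c,\ell}=\{v: c\in B(v),\ |B(v)\cap W|<\ell\}
\]
has more than $n\ell/(k+1)$ members, it adds one such $c$ to $W$.

\begin{lemma}[Selection]
\label{lem:select}
If $u(c)<\sigma n$ for every $c\in C$, then \texttt{select} returns a committee that provides EJR+ for the true ballots.
\end{lemma}
\begin{proof}
When $c$ is added at level $\ell$, let the members of $N'_{c,\ell}$ share a cost of $1$ equally. Each pays less than $(k+1)/(n\ell)$. A voter $v$ pays only for candidates in $B(v)$. So if her last payment is at level $\ell$, she pays at most $\ell$ times, always at levels at least $\ell$, and her total is less than $(k+1)/n$. Summing over the voters gives $|W|<k+1$.

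Now take the final $W$, and let $c\notin W$ and $\ell\in[k]$. We have $|N'_{c,\ell}|\leq n\ell/(k+1)$, since this held when level $\ell$ ended and the set can only have shrunk since. A voter in $N_{c,\ell}$ approves $c$, so $c$ is confirmed or open for her. In the first case she is in $N'_{c,\ell}$, because $B(v)\subseteq A(v)$. Therefore
$|N_{c,\ell}|\leq|N'_{c,\ell}|+u(c)<n\ell/(k+1)+\sigma n\leq n\ell/k$.\qed
\end{proof}

\subsection{Reweighting framework}
To elicit a voter \emph{in full} is to run, on each side, a binary search among the coordinates of all candidates. This leaves no candidate open and takes at most $2d(\lfloor\log m\rfloor+1)\leq4d\log m$ queries. Given $X$, the framework has three steps, all deterministic.
\begin{enumerate}
\item \textbf{Elicit.} Run $\texttt{elicit}(X)$.
\item \textbf{Check.} If $u(c)\geq\sigma n$ for some $c\in C$, \emph{fall back}: elicit every voter in full.
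\item \textbf{Select.} Return the output of \texttt{select}.
\end{enumerate}
If $r>\log m$, full elicitation takes at most $2dr$ queries per voter, so we use it as Step~1 and never fall back. All our claims are then immediate from Lemma~\ref{lem:select}, and the proofs below assume $r\leq\log m$.

\begin{theorem}[Correctness]
\label{thm:correct}
On every profile of rectangles, and for every $X$, the framework returns an EJR+ committee. Each voter answers at most $2dr$ queries, plus at most $4d\log m$ if the framework falls back. In all cases she answers $\Oh(d\log m)$ queries.
\end{theorem}
\begin{proof}
The hypothesis of Lemma~\ref{lem:select} holds after Step~2. The query counts are those of Lemma~\ref{lem:elicit} and of full elicitation.\qed
\end{proof}

\begin{theorem}[Query efficiency]
\label{thm:main}
Let $n\geq2k(k+1)\log m$. On every profile of $n$ rectangles, the framework with $X=C$ returns an EJR+ committee and asks each voter at most $2dr=\Oh(d\log dk)$ \planar\ queries.
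\end{theorem}
\begin{proof}
By Lemma~\ref{lem:elicit}, every candidate has $u(c)\leq\log m+\sigma n/8\leq\sigma n/2+\sigma n/8<\sigma n$. So the framework does not fall back.\qed
\end{proof}

\section{Known and Smooth Distributions}
\label{sec:brackets}
The factor $\log m$ in Theorem~\ref{thm:main} is $\log|X|$. Information about $\D$ allows a smaller $X$, which we describe using brackets, as in empirical process theory~\cite{VW}.

\begin{definition}[Bracketing]
A \emph{bracketing} assigns to each candidate $c$ two queryable points $c^-\leq c\leq c^+$. Its \emph{size} is the number of distinct pairs $(c^-,c^+)$. Voter $v$ \emph{splits} such a pair if $c^-\leq t_v$ but $c^+\not\leq t_v$. The bracketing is \emph{narrow} if a voter drawn from $\D$ splits each pair with probability at most $\sigma/8$.
\end{definition}

\begin{theorem}
\label{thm:brackets}
In the ARRV model, suppose we are given a narrow bracketing of size $M$, and let $n\geq8k(k+1)\log(2M\log m)$. The framework with $X=\{c^-,c^+:c\in C\}$ falls back with probability at most $1/\log m$. In particular, each voter answers at most $2dr+4d$ queries in expectation.
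\end{theorem}
\begin{proof}
Suppose that $c$ is open for $v$ after Step~1. Then $c^-$ is not refuted and $c^+$ is not confirmed. So either one of them is open, or $c^-$ is confirmed and $c^+$ is refuted, in which case $v$ splits the pair. Let $Y$ be the number of voters who split it. As $\log|X|\leq\log(2M)\leq\sigma n/8$, Lemma~\ref{lem:elicit} gives
\[
u(c)\leq u(c^-)+u(c^+)+Y\leq\sigma n/2+Y .
\]
By independence, $\mathbb{E}[2^Y]\leq(1+\sigma/8)^n\leq2^{\sigma n/4}$. Markov's inequality gives $\Pr[Y\geq\sigma n/2]\leq2^{-\sigma n/4}\leq1/(M\log m)$. A union bound over the $M$ pairs proves the first claim, and Theorem~\ref{thm:correct} then gives the second.\qed
\end{proof}

As in~\cite{SEKP}, call $\D$ \emph{$K$-Lipschitz} if the vector of endpoints has a density bounded by $K$. This vector ranges over a subset of $[0,1]^{2d}$ of volume $2^{-d}$, so necessarily $K\geq2$.

\begin{lemma}[Narrow bracketings]
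\label{lem:brackets}
If $\D$ is $K$-Lipschitz, then from $C$ and $K$ we can construct a narrow bracketing of size $M\leq\min\{m,(16dK/\sigma+2)^{2d}\}$. If $\D$ is arbitrary but known, we can construct one that satisfies this bound with $K=1$.
\end{lemma}
\begin{proof}
Put $G_j(y)=Ky$ in the first case and $G_j(y)=\Pr[t_{v,j}<y]$ in the second. In both cases $\Pr[y\leq t_{v,j}<z]\leq G_j(z)-G_j(y)$ for $y\leq z$; in the first, this is because the event is a slab of volume at most $z-y$.

On each side $j$, group the candidates into \emph{bands} by the value of $\lfloor16d\,G_j(c_j)/\sigma\rfloor$. Let $c^-_j$ and $c^+_j$ be the least and greatest $j$-th coordinates in the band of $c$. The values $G_j(c_j)$ lie in an interval of length $K$, so each side has at most $16dK/\sigma+2$ bands, which gives the bound on $M$. A voter who splits $(c^-,c^+)$ has $c^-_j\leq t_{v,j}<c^+_j$ for some $j$. This has probability at most $2d\cdot\sigma/(16d)=\sigma/8$.\qed
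\end{proof}

\section{Putting It Together}
\label{sec:together}
We can now read off the guarantees for the ARRV model. The first is a special case of Theorem~\ref{thm:main}. The other two follow from Theorem~\ref{thm:brackets} and Lemma~\ref{lem:brackets}. In all three, the committee always provides EJR+, and the constants hidden in $\Omega(\cdot)$ are absolute and sufficiently large.

\begin{corollary}[Unknown distribution]
\label{cor:unknown}
If $\D$ is arbitrary and unknown, and $n\geq2k(k+1)\log m$, then each voter answers $\Oh(d\log dk)$ queries with certainty.
\end{corollary}

\begin{corollary}[Known distribution]
\label{cor:known}
If $\D$ is known and $n=\Omega\bigl(k^2(d\log dk+\log\log m)\bigr)$, then each voter answers $\Oh(d\log dk)$ queries in expectation. With probability at least $1-1/\log m$, this bound holds for all voters at once.
\end{corollary}

\begin{corollary}[Lipschitz distribution]
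\label{cor:lipschitz}
The conclusion of Corollary~\ref{cor:known} also holds if $\D$ is unknown but $K$-Lipschitz for a given $K$, and $n=\Omega\bigl(k^2(d\log(Kdk)+\log\log m)\bigr)$.
\end{corollary}

Table~\ref{tab} compares our bounds with~\cite[Corollaries~33--36]{SEKP}. For a known distribution, their bound involves an instance-dependent cell count $\Lambda\leq m$ with $\log\Lambda=\Oh(d\log dk)$. Corollaries~\ref{cor:unknown} and~\ref{cor:known} match these two estimates of $\Lambda$, and Appendix~\ref{app} checks that the bound can also be stated with $\Lambda$ itself.

\begin{table}[t]
\caption{Electorate sizes, up to constant factors, that suffice for EJR+ with $\Oh(d\log dk)$ queries per voter. ``Average'' means an expected average over the voters. ``W.h.p.'' means a bound for every voter with probability $1-\Oh(1/\log m)$, and in expectation.}
\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.2}
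\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Setting & Springham et al.~\cite{SEKP} & This paper\\
\hline
Known & $k^4\log(\Lambda\log m)$, w.h.p. & $k^2\log(\Lambda\log m)$, w.h.p.\\
Unknown & $k^5\log^2m+d^2k^4\log m\log\log m$, average & $k^2\log m$, always\\
Unknown & $(k^4+m)\log m+(d^2m/k)\log(dm)$, w.h.p. & $k^2\log m$, always\\
$K$-Lipschitz & $d^2k^5\log K\,(\log(Kdk)+\log(d\log m))$, average & $k^2(d\log(Kdk)+\log\log m)$, w.h.p.\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
To find an EJR+ committee, it is enough that each candidate is left open by fewer than $n/(k(k+1))$ voters. For rectangular preferences and $n\geq2k(k+1)\log m$, weight doubling achieves this with $\Oh(d\log dk)$ queries to each voter. Distributional assumptions serve only to reduce the size of the electorate.

Our interviews are sequential, since the questions put to a voter depend on earlier answers. It would be useful to know how few rounds of simultaneous interviews give the same worst-case guarantee. We also do not know whether the factor $k^2$ in the size of the electorate is necessary.

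\appendix
\section{The Conditional Guarantee and the Cell Count}
\label{app}
No theorem or corollary above depends on this appendix. It completes the comparison with~\cite{SEKP} by treating their conditional statement and their parameter $\Lambda$. The verification argument is theirs, restated with brackets.

Their Theorem~17 assumes two inputs.
\begin{itemize}
\item[] \textbf{(PW)} A committee $\W$ of at most $k$ candidates with $\Pr[v\in N_{c,\ell}]\leq\ell/k-\delta$ for all $c\notin\W$ and $\ell\in[k]$.
\item[] \textbf{(PF)} Estimates $\widehat H_j(c)\in[0,1]$, for all $c\in C$ and $j\in[2d]$, within $\varepsilon$ of the values $H_i(c)=\Pr[b_v^i\leq c_i]$ and $H_{d+i}(c)=1-\Pr[a_v^i\leq c_i]$.
\end{itemize}
It also assumes that $\Delta=\delta/(4d)-\varepsilon\geq\alpha/(2dk^2)$ for a constant $\alpha>0$. Note that $\Pr[t_{v,j}<c_j]\leq H_j(c)\leq\Pr[t_{v,j}\leq c_j]$.

The cell count is $\Lambda=\min\{m,(2|P|+1)^d\}$, where $P$ consists of $\W$ and the following candidates. On each side $j$, for each positive integer $s<1/\Delta$ in turn, take a candidate with the least value $\widehat H_j(c)\geq s\Delta$ among those not yet taken on that side, if there is one.

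\begin{proposition}
In the ARRV model, under these assumptions and for $n=\Omega(\alpha^{-2}k^4\log(\Lambda\log m))$, there is an algorithm that always returns an EJR+ committee and asks each voter $\Oh(d\log dk)$ queries in expectation.
\end{proposition}
\begin{proof}
\emph{Brackets.} On side $j$, sort the candidates into classes by $\lfloor\widehat H_j(c)/\Delta\rfloor$. Cut each class into at most two bands: its members with the least $j$-th coordinate, and the rest. Define $c^\pm$ from these bands as in Lemma~\ref{lem:brackets}. For a band of the first kind, the event $c_j^-\leq t_{v,j}<c_j^+$ is empty. For one of the second kind, it implies $c'_j<t_{v,j}<c''_j$, where $c'$ and $c''$ are the lowest and highest members of the class on side $j$. Its probability is thus at most $H_j(c'')-H_j(c')\leq\Delta+2\varepsilon$. So each pair is split with probability at most $2d(\Delta+2\varepsilon)=\delta-2d\Delta\leq\delta-\alpha/k^2$.

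\emph{Size.} The set $P$ is nonempty. Otherwise $\W=\varnothing$ and every $\widehat H_j(c)<\Delta$, so $\Pr[v\in N_{c,1}]\geq1-2d(\Delta+\varepsilon)=1-\delta/2$, contrary to (PW). Also, $P$ meets every nonempty class whose index $s$ satisfies $0<s<1/\Delta$. Hence each side has at most $|P|+2$ classes and at most $2|P|+4\leq(2|P|+1)^2$ bands, and the bracketing has size at most $\Lambda^4$.

\emph{Verification.} The members of $\W$ and the points $c^-$ have $\Oh(k+1/\Delta)$ distinct coordinates on each side. Binary search among them uses $\Oh(d\log dk)$ queries per voter and determines all the numbers
\[
Y_{c,\ell}=|\{v: c^-\leq t_v,\ |A(v)\cap\W|<\ell\}|\geq|N_{c,\ell}| .
\]
Return $\W$ if $Y_{c,\ell}<n\ell/k$ for all $c\notin\W$ and $\ell\in[k]$. Otherwise elicit all voters in full and run \texttt{select}. Either outcome provides EJR+.

A voter counted in $Y_{c,\ell}$ lies in $N_{c,\ell}$ or splits $(c^-,c^+)$, so $\mathbb{E}[Y_{c,\ell}]\leq n(\ell/k-\alpha/k^2)$. Hoeffding's inequality~\cite{Hoeffding} states that a sum of $n$ independent $[0,1]$-valued variables exceeds its mean by $\gamma n$ or more with probability at most $e^{-2n\gamma^2}$. So each test fails with probability at most $e^{-2n\alpha^2/k^4}$. A test depends on $c$ only through $c^-$, and the test at level $|\W|+1$ implies those at higher levels. Since $|\W|\leq\Lambda$, a union bound over $\Lambda^4(\Lambda+1)$ tests suffices. Full elicitation therefore occurs with probability at most $1/\log m$, and adds at most $4d$ queries per voter in expectation.\qed
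\end{proof}

Finally, for a known distribution, \cite{SEKP} defines $\Lambda$ with $\varepsilon=0$ and $\delta=\sigma$, so that $\Delta=\sigma/(4d)$. Form the bands as above, but with spacing $\Delta/4$. Each pair is then split with probability at most $\sigma/8$, and each side has at most $8(|P|+2)\leq(2|P|+1)^3$ bands. This is a narrow bracketing of size at most $\Lambda^6$. By Theorem~\ref{thm:brackets}, $n=\Omega(k^2\log(\Lambda\log m))$ voters suffice, as stated in Table~\ref{tab}.

\end{document}
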